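# Leader Stochastic Gradient Descent Breaks the Information-Exponent Barrier in Noisy Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Leader SGD (LSGD) pulls parallel workers toward the best of them instead of toward their average. Its inventors suggested that this leads away from saddle points. We prove that it does in the standard model of a degenerate high-dimensional saddle: one weight-normalized neuron with a known link function, trained under the squared loss on Gaussian inputs in $\mathbb R^d$ with Gaussian label noise. The leader is the worker with the smallest recent training loss, and every sample is used once.

(i) With a large enough constant number of workers, selection lowers the order of the saddle from the *information exponent* $k$ of the link to its *generative exponent* $k_*$. (ii) LSGD then reaches any fixed accuracy with $\widetilde O(d^{\max(1,k_*-1)})$ samples, with probability at least nearly $1/2$. For every polynomial link it needs $O(d\log^2d)$ samples and succeeds with probability close to one. For such links two workers suffice, if they communicate after each sample and the label noise, which they may add themselves, exceeds a constant. (iii) Every method that combines fresh stochastic gradients linearly with data-independent weights needs $\widetilde\Omega(d^{k-1})$ samples. This covers minibatch SGD, Local SGD, gossip and elastic averaging, with any number of workers and any step sizes. Since $k$ is unbounded over polynomial links, following the leader can save an arbitrarily large power of the dimension.

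## 1 Introduction

Most data-parallel training methods communicate by averaging. Minibatch SGD averages gradients, Local SGD averages parameters, and Elastic Averaging SGD (EASGD) [2] ties the workers to a moving average. The theory of these methods mainly asks how little communication preserves the statistical efficiency of sequential SGD [3, 4].

Teng et al. [1] proposed to pull the workers toward the best performer instead, and later methods build on this idea [5, 6]. Their analysis recovers the rate of SGD on strongly convex problems and treats noise in the choice of the leader as an error term. Their motivation, however, was non-convex. They expected leaders to move the workers away from saddle points, and left this unproved.

We study this question in the Gaussian single-index model, where a random initialization lies next to a saddle of order $k$, the information exponent. Online SGD needs about $d^{k-1}$ samples to leave it when $k\ge3$ [7]. Smoothing the loss gives $d^{k/2}$, which matches the correlational statistical query bound [8]. Algorithms that may transform the labels are instead governed by the generative exponent $k_*\le k$ [9], which is at most $2$ for polynomials [9, 10].

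We show that *the communication rule alone can decide which exponent applies*. Averaging with fixed weights remains subject to the $d^{k-1}$ barrier. Choosing the leader by training loss, as the experiments in [1] do, replaces $k$ by $k_*$. The gain comes from the noise in the selection: the samples that elect a leader also produced its last gradients, so gradients are weighted by the rank of their loss.

The main difficulty is that a reweighting could just as well create a trap. We show that it has the correct sign, all the way from the saddle to the solution. The reason is that the derivative of the residual density, with respect to the overlap with the teacher, is a positive definite function.

Other ways past the information exponent are known. They include reusing batches [11, 12, 13], changing the loss [14], and taking large layer-wise learning rates [15]. In particular, [12] learns polynomial links, even unknown ones, with $\widetilde O(d)$ samples. Purpose-built methods reach $\widetilde O(d^{\max(1,k_*/2)})$ samples [9, 16], which is better than our bound when $k_*\ge3$. The idea of an implicit label transformation comes from these works. What is new here is that leader selection provides one for every link in our class, with no genericity condition and no change to the activation, the loss or the local optimizer.

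With full pull and one sample per round, LSGD coincides with the lowest-loss SGD of Shah, Wu and Sanghavi [17], who studied its robustness to outliers. That such rules optimize an order statistic of the losses is known [17, 18]. Our trajectory analysis uses the drift and martingale method of [7]. Lower bounds for plain SGD appear in [7, 19], while ours allows arbitrary linear mixing among arbitrarily many workers.

Section 2 describes the algorithm, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

## 2 LSGD with Training-Loss Selection

### 2.1 Motivating example

Let $\theta\in\mathbb R^d$ be an unknown unit vector. A sample is $\xi=(x,y)$, where
$$x\sim N(0,I_d),\qquad y=\sigma(\langle\theta,x\rangle)+s\varepsilon,$$
with $\varepsilon\sim N(0,1)$ independent of $x$ and $s\ge0$. The loss and the *overlap* of a parameter $w\neq0$ are
$$\ell(w;\xi)=\Big(y-\sigma\big(\langle w,x\rangle/\|w\|\big)\Big)^2,\qquad m(w)=\langle w,\theta\rangle/\|w\|.$$

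For $\sigma(z)=z^3-3z$, the population loss is $s^2+12(1-m^3)$. A random start has $|m|\approx d^{-1/2}$, where both slope and curvature nearly vanish. Yet the labels do carry first-order information: for $Z\sim N(0,1)$ we have $\mathbb E[Z\sigma(Z)]=0$ but $\mathbb E[Z\sigma(Z)^3]=324$. The mean of the loss is flat at $m=0$, while its distribution is not. A comparison between workers is sensitive to the distribution.

### 2.2 Rank-weighted updates

We use the synchronous single-leader form of LSGD, without momentum and without pulls between communications.

> **Algorithm 1 (LSGD).** Input: $p$ workers, pull $\lambda\in(0,1]$, period $\tau$, batch size $b$, step size $\eta$.
>
> Start all workers at one uniformly random unit vector. In each round:
>
> 1. Each worker $i$ makes $\tau$ steps $w^i\leftarrow w^i-\eta\sum_{\xi\in\text{batch}}\nabla\ell(w^i;\xi)$ on its own fresh batches. It adds up the $n=\tau b$ losses evaluated in computing these gradients.
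> 2. The leader $L$ is the worker with the smallest total.
> 3. Each worker sets $w^i\leftarrow(1-\lambda)w^i+\lambda w^L$.
>
> After $T$ rounds, output the average $\bar w_T$ of the workers.

Define the best-of-$p$ risk
$$R_p(w)=\mathbb E\min_{i\le p}\sum_{j\le n}\ell(w;\xi_{ij}).$$
If all workers are at $w$ and $\tau=1$, the expected displacement of their average in one round is
$$-\eta\nabla\big[(1-\lambda)R_1+\lambda R_p\big](w).\tag{1}$$
Averaging would follow $R_1$ alone, which is $n$ times the population loss.

## 3 Theoretical Analysis

Our landscape result allows links of any fixed number $\nu$ of variables. The algorithmic results concern $\nu=1$. Throughout, $\sigma,s,p,\lambda,\tau,b$ are fixed as $d$ grows.

**Assumption 1.** The link $\sigma:\mathbb R^\nu\to\mathbb R$ is non-constant and continuously differentiable, and $\nabla\sigma$ has at most polynomial growth.

Let $\Pi_j$ be the projection onto the degree-$j$ Hermite polynomials in $L^2(N(0,I_\nu))$. The information and generative exponents are
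$$k=\min\{j\ge1:\Pi_j\sigma\ne0\},\qquad k_*=\min\{j\ge1:\Pi_j(\varphi\circ\sigma)\neq0\text{ for some }\varphi\circ\sigma\in L^2\}.$$

### 3.1 Saddle Points of the Leader Objective

Let $\Theta,\Theta_0\in\mathbb R^{d\times\nu}$ have orthonormal columns, with $\Theta^T\Theta_0=0$. Take the teacher $\sigma(\Theta^Tx)$ and the student $\sigma(\Theta_m^Tx)$, where $\Theta_m=m\Theta+\sqrt{1-m^2}\,\Theta_0$. The residual is
$$r=\sigma(Z)-\sigma(Z')+s\varepsilon,$$
where $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $mI_\nu$. Write $R_p(m)$ for the corresponding best-of-$p$ risk. For $\nu=1$ we have $R_p(w)=R_p(m(w))$ for every $w$.

The ordinary risk satisfies $R_1(0)-R_1(m)\asymp m^k$ as $m\downarrow0$. Selection changes the exponent.

**Theorem 1.** *Under Assumption 1, there are finite thresholds $p_0,s_0$ with the following property. Suppose that either*

*(a) $s>0$ and $p\ge p_0(\sigma,s,n)$; or*

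*(b) $n=1$, $p\ge2$, $s\ge s_0(\sigma,p)$, and $\sigma$ is bounded or is a polynomial in one variable.*

*Then $R_p$ is continuously differentiable on $[-1,1]$, and for some $c>0$,*
$$-R_p'(m)\ge c\,m^{k_*-1}\qquad\text{for all }m\in[0,1].$$

The next lemma is essentially known [9, 10, 12]. The Supplement includes its short proof.

**Lemma 2.** *Every non-constant polynomial has $k_*\le2$. If $\nu=1$, then $k_*=2$ for even $\sigma$ and $k_*=1$ otherwise, and $\Pi_{k_*}(\sigma^J)\ne0$ for some integer $J\ge1$.*

Consider any polynomial teacher, for example a deep network with polynomial activations and $\nu$ first-layer directions. Under (a), the objective in (1) has nonzero slope or negative curvature at $\Theta_0$, however degenerate the population loss is there.

### 3.2 Convergence Rates

Set $N_d=1$ if $k_*=1$, $N_d=\log d$ if $k_*=2$, and $N_d=d^{k_*/2-1}$ if $k_*\ge3$.

**Theorem 3.** *Let $\nu=1$, let the hypotheses of Theorem 1 hold, and fix $\lambda\in(0,1]$ and $\epsilon,\delta\in(0,1/2)$. There are constants $\gamma,K>0$ such that the following holds for all large $d$ and every $\theta$. With $\eta=\gamma/(dN_d)$ and $T=\lceil KN_d/\eta\rceil$, Algorithm 1 satisfies*
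$$|m(\bar w_T)|\ge1-\epsilon$$
*with probability at least $1/2-\delta$. The probability is at least $1-\delta$ if $k_*=1$ or $\sigma$ is even, and hence for every polynomial link. The total number of samples is*
$$O(d)\ \text{ if }k_*=1,\qquad O(d\log^2d)\ \text{ if }k_*=2,\qquad O(d^{k_*-1})\ \text{ if }k_*\ge3.$$

These are the bounds of [7] for SGD, with $k_*$ in place of $k$. As there, the factor $1/2$ comes from the sign of the initial overlap. When $s>0$, a sample carries $O(1)$ bits about $\theta$, so every algorithm needs $\Omega(d)$ samples. For polynomial links the bound is therefore optimal up to $\log^2d$, and up to a constant if the link is not even.

### 3.3 A Lower Bound for Averaging

A *linear method* with $N$ samples is given by vectors $z_t\in\mathbb R^d$ and real weights $a_{tj}$. These may be random, but are independent of $\theta$ and the data. The method computes
$$v_t=z_t+\sum_{j<t}a_{tj}g_j,\qquad g_t=\gamma_t\nabla\ell(v_t;\xi_t),\tag{2}$$
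and outputs $v_{N+1}$. Each $\xi_t$ is fresh. The multiplier $\gamma_t\in\mathbb R$ may depend arbitrarily on the history before $\xi_t$ is drawn. We set $g_t=0$ if $v_t=0$.

Listing the samples of all workers in one sequence puts minibatch SGD, Local SGD, gossip and EASGD in this form. The form allows prescribed momentum, weight decay, delays and iterate averaging. It also includes LSGD with a uniformly random leader. It does not include sample reuse, or nonlinear operations such as clipping, Adam and renormalizing the workers before mixing.

**Theorem 4.** *Let $\nu=1$, let Assumption 1 hold with $k\ge2$, and let $s\ge0$. There is $C=C(\sigma,s)$ such that the following holds for $\theta$ uniform on the sphere. Every linear method with $N\le d^{k-1}/(\log d)^C$ samples satisfies*
$$|\langle v_t,\theta\rangle|\le\frac{(\log d)^C}{\sqrt d}\,\|v_t\|\qquad\text{for all }t\le N+1$$
*with probability $1-o(1)$, uniformly over methods.*

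Combining Lemma 2 with Theorems 3 and 4 gives the separation.

**Corollary 5.** *Let $\sigma$ be a polynomial in one variable with information exponent $k\ge3$, such as the $k$-th Hermite polynomial. Linear methods need $\widetilde\Omega(d^{k-1})$ samples to reach any constant overlap. LSGD reaches $|m|\ge1-\epsilon$ with probability $1-\delta$ from $O(d\log^2d)$ samples in each of these settings:*

- *any $s>0$, any fixed period and batch size, and a large enough constant number of workers;*
- *any $s\ge0$ and two workers with $\tau=b=1$, who add Gaussian noise of a suitable constant variance to their labels.*

## 4 Conclusion

In noisy Gaussian single-index models, following the leader changes the exponent of the sample complexity, and no data-independent averaging scheme can do so. The benefit is statistical, so a single machine simulating the workers would also obtain it. Our convergence theorem assumes a known link and one relevant direction, and we have not optimized $p_0$ or $s_0$. Theorem 1 provides a descent path for teachers with several directions. Whether LSGD recovers all of those directions remains open.

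---

# Supplementary Material

## A Proofs of Theoretical Results

### A.1 Definitions and Notation

The constants $c,C>0$ do not depend on $d$ or $m$ and may change between lines. We write $\Lambda=\log d$, and $\iota$ for any quantity bounded by $\Lambda^C$. An event is *overwhelmingly likely* if it fails with probability $d^{-\omega(1)}$. We freely intersect polynomially many such events.

For $\nu=1$ and $w\ne0$, put $u=w/\|w\|$ and $m=m(w)$. Choose a unit vector $e\perp u$ with $\theta=mu+\sqrt{1-m^2}\,e$. The *coordinates* of a sample at $w$ are $\zeta=(U,V,\varepsilon)$, where $U=\langle u,x\rangle$ and $V=\langle e,x\rangle$. If $w$ is determined before the sample is drawn, then $\zeta\sim N(0,I_3)$ independently of the past.

The residual and the gradient are
$$r(m,\zeta)=\sigma\big(mU+\sqrt{1-m^2}\,V\big)-\sigma(U)+s\varepsilon,\qquad\nabla\ell=-\frac{2r\,\sigma'(U)}{\|w\|}(x-Uu).\tag{3}$$
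Hence $\nabla\ell\perp w$, and
$$-\langle\nabla\ell,\theta\rangle=\frac{D(m,\zeta)}{\|w\|},\qquad D(m,\zeta)=2\sqrt{1-m^2}\;r(m,\zeta)\,\sigma'(U)V.\tag{4}$$
Both $r$ and $D$ are bounded by a polynomial in $\|\zeta\|$, uniformly in $m$.

### A.2 Technical Preliminaries

We use two standard Hermite identities. For a complex-valued $C^1$ function $F$ whose gradient has polynomial growth, and $Z,Z'$ as in Section 3.1,
$$\mathbb E F(Z)\overline{F(Z')}=\sum_{j\ge0}m^j\|\Pi_jF\|^2,\qquad\sum_{j\ge1}j\|\Pi_jF\|^2=\mathbb E\|\nabla F(Z)\|^2.\tag{5}$$
They give $R_1(m)=n\big(s^2+2\sum_{j\ge k}(1-m^j)\|\Pi_j\sigma\|^2\big)$. Thus $R_1\in C^1[-1,1]$, and
$$R_1'\le0\text{ on }[0,1],\qquad|R_1'(m)|\le C|m|^{k-1}.\tag{6}$$

We also use Azuma's inequality in Hilbert space [20]: a martingale starting at zero, with $N$ increments of norm at most $B$, satisfies
$$\Pr(\|M_N\|\ge tB\sqrt N)\le2e^{-t^2/2}.$$

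**Lemma 6.** *If $X\sim N(\mu,s^2I_n)$ with $s>0$, then the density of $\|X\|$ is at most $n^{3/2}/s$.*

*Proof.* The density at $a$ is the integral of the Gaussian density over the sphere of radius $a$. At each point of the sphere, some coordinate of the unit normal has magnitude at least $n^{-1/2}$. A line parallel to that axis meets the sphere at most twice. Projecting along the axis bounds the corresponding part of the integral by $2\sqrt n/(\sqrt{2\pi}s)$. Sum over the $n$ axes. ∎

### A.3 Proofs from Section 3.1

**Proof of Lemma 2.** Let $M>0$ be the maximum of $|\sigma|$ on $\{\|z\|^2\le\nu\}$. Since $\sigma$ is unbounded, $|\sigma|\ge2M$ on some ball outside this set. For even $J$,
$$\mathbb E\big[\sigma(Z)^J(\|Z\|^2-\nu)\big]\ge c(2M)^J-\nu M^J,$$
which is positive for large $J$. So $\Pi_2\sigma^J\ne0$ and $k_*\le2$. If $\sigma$ is even, then so is every $\varphi\circ\sigma$, and $k_*=2$.

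Now let $\nu=1$ and suppose that $\sigma$ is not even. Then $\sigma(z)-\sigma(-z)$ has a constant nonzero sign for $z\ge z_0$, for some $z_0>0$. For odd $J$, the number $a^J-a'^J$ has the sign of $a-a'$, and its magnitude is at least $\frac12|a-a'|\max(|a|,|a'|)^{J-1}$. With $\phi$ the normal density,
$$\mathbb E[Z\sigma(Z)^J]=\int_0^\infty z\phi(z)\big(\sigma(z)^J-\sigma(-z)^J\big)\,dz.$$
Let $M=\max_{|z|\le z_0}|\sigma(z)|$. The part $z\le z_0$ is $O(M^J)$. The remaining part has magnitude at least $c(2M)^{J-1}$. Hence $\Pi_1\sigma^J\neq0$ for large odd $J$. ∎

**Proof of Theorem 1.**

*Step 1: the residual density.* Let $\alpha_j(\omega)=\|\Pi_je^{i\omega\sigma}\|^2$. By the definition of $k_*$, we have $\alpha_j\equiv0$ for $1\le j<k_*$. The exponentials span a dense subspace of $L^2$ of the law of $\sigma(Z)$, so the continuous function $\alpha_{k_*}$ is not identically zero.

By (5),
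$$\mathbb Ee^{i\omega r}=e^{-s^2\omega^2/2}\sum_{j\ge0}m^j\alpha_j(\omega).$$
Let $q_m$ be the density of $r$ and let $\dot q_m=\partial_mq_m$. Fourier inversion gives
$$\dot q_m(r)=\frac1{2\pi}\int\cos(\omega r)\,e^{-s^2\omega^2/2}A_m(\omega)\,d\omega,\qquad A_m(\omega)=\sum_{j\ge k_*}jm^{j-1}\alpha_j(\omega).\tag{7}$$
The differentiation is justified because $\sum_jj\alpha_j(\omega)=\omega^2\mathbb E\|\nabla\sigma\|^2$. For the same reason, $q_m(r)$ and $\dot q_m(r)$ are bounded and jointly continuous on $[-1,1]\times\mathbb R$.

For $m\in[0,1]$, all terms of $A_m$ are nonnegative, so
$$m^{k_*-1}\alpha_{k_*}(\omega)\le A_m(\omega)\le Cm^{k_*-1}\omega^2.$$
Therefore $\dot q_m(0)\ge cm^{k_*-1}$ and $|\dot q_m(r)-\dot q_m(0)|\le Cr^2m^{k_*-1}$. Also $q_m>0$ everywhere, since it is a Gaussian convolution. So there is $r_0>0$ such that, for all $m\in[0,1]$,
$$|\dot q_m|\le Cm^{k_*-1}\ \text{ on }\mathbb R,\qquad\dot q_m\ge cm^{k_*-1}\ \text{ and }\ q_m\ge c\ \text{ on }[-r_0,r_0].\tag{8}$$

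*Step 2: the derivative of $R_p$.* Let $\mathbf r\in\mathbb R^n$ have independent coordinates with density $q_m$, and let $S_m(a)=\Pr(\|\mathbf r\|>a)$. Then $R_p(m)=\int_0^\infty2aS_m(a)^p\,da$. Set
$$B_m(a)=-\partial_mS_m(a)=n\int_{\|\mathbf r\|\le a}\dot q_m(r_1)\prod_{j=2}^nq_m(r_j)\,d\mathbf r.$$
Uniformly in $m\in[-1,1]$, we have $|B_m(a)|\le Ca$ and $S_m(a)\le C\min(1,a^{-4})$. For $p\ge2$, dominated convergence shows that $R_p\in C^1[-1,1]$ and
$$-R_p'(m)=2p\int_0^\infty a\,S_m(a)^{p-1}B_m(a)\,da.\tag{9}$$

*Step 3: case (a).* Here $m\in[0,1]$, and the constants do not depend on $p$. By (8), $B_m(a)\ge cm^{k_*-1}a^n$ for $a\le r_0$, and $|B_m(a)|\le Cm^{k_*-1}a$ for all $a$.

In (9), keep the interval $[0,r_0/2]$, discard the nonnegative contribution of $[r_0/2,r_0]$, and bound the rest using $\int a^2S_m(a)\,da\le C$. This gives
$$-R_p'(m)\ge2p\,m^{k_*-1}\Big(c\,S_m(r_0/2)^{p-1}-C\,S_m(r_0)^{p-2}\Big).$$
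By (8), $S_m(r_0/2)-S_m(r_0)\ge c'>0$. Hence $S_m(r_0/2)\ge c'$ and $S_m(r_0)\le(1-c')S_m(r_0/2)$. For each sufficiently large $p$, the bracket is therefore bounded below by a positive number independent of $m$.

*Step 4: case (b).* Here $m\in[0,1]$, and the constants do not depend on $s\ge1$. Since $n=1$, we have $B_m(a)=\int_{-a}^a\dot q_m$. Insert (7) into (9) and substitute $a=sv$ and $\omega=t/s$:
$$-R_p'(m)=\frac{2ps^2}\pi\int G_{m,s}(t)\,e^{-t^2/2}A_m(t/s)\,dt,\tag{10}$$
where
$$G_{m,s}(t)=\int_0^\infty v\,S_m(sv)^{p-1}\frac{\sin tv}t\,dv.$$

As $s\to\infty$, $S_m(sv)\to\Pr(|\varepsilon|>v)$ uniformly in $m$. Moreover $S_m(sv)\le C\min(1,v^{-4})$ and $|\sin(tv)/t|\le v$. Thus $G_{m,s}$ converges, uniformly in $m$ and $t$, to the continuous function
$$G(t)=\int_0^\infty v\,\Pr(|\varepsilon|>v)^{p-1}\frac{\sin tv}t\,dv.$$

This limit is strictly positive. Indeed, Craig's formula
$$\Pr(|\varepsilon|>v)=\frac2\pi\int_0^{\pi/2}e^{-v^2/(2\sin^2\vartheta)}\,d\vartheta$$
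shows that $\Pr(|\varepsilon|>v)^{p-1}$ is a mixture of functions $e^{-hv^2}$ with $h\ge1/2$, and
$$\int_0^\infty ve^{-hv^2}\frac{\sin tv}t\,dv=\frac{\sqrt\pi}{4h^{3/2}}\,e^{-t^2/(4h)}>0.$$

It remains to show that the weight in (10) keeps a fixed fraction of its mass on $[-1,1]$. Choose $J\ge1$ with $\Pi_{k_*}\sigma^J\ne0$. For polynomials, Lemma 2 provides it. For bounded $\sigma$, it exists because the power series of $e^{i\omega\sigma}$ converges in $L^2$.

Define the Hilbert-space-valued linear map
$$\mathcal T_mF=\big(\sqrt j\,m^{(j-k_*)/2}\,\Pi_jF\big)_{j\ge k_*}.$$
By (5), $\|\mathcal T_mF\|^2\le\mathbb E\|\nabla F\|^2$. With $\psi(t)=\mathcal T_me^{it\sigma/s}$, we have $A_m(t/s)=m^{k_*-1}\|\psi(t)\|^2$.

Expand the exponential to degree $J$. The gradient of the remainder has norm at most $|t/s|^{J+1}|\sigma|^J\|\nabla\sigma\|/J!$, so
$$\|\psi(t)-P(t)\|\le C|t/s|^{J+1},\qquad P(t)=\sum_{l\le J}\frac{(it/s)^l}{l!}\,\mathcal T_m\sigma^l.$$
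Let $\beta$ be the largest norm of a coefficient of $P$. The $k_*$-th component of the coefficient of $t^J$ shows that $\beta\ge cs^{-J}$. The remainder is therefore at most $C\beta|t|^{J+1}/s$.

The Gram matrix of $1,t,\dots,t^J$ on $[-1,1]$ is positive definite, so $\int_{-1}^1\|P\|^2\ge c\beta^2$. For large $s$ it follows that
$$\int_{-1}^1\|\psi\|^2\,dt\ge c\beta^2,\qquad\int e^{-t^2/2}\|\psi\|^2\,dt\le C\beta^2.$$
The integral in (10) is thus at least $m^{k_*-1}\beta^2\big(c-C\sup|G_{m,s}-G|\big)$. For large $s$, this is at least $cs^{-2J}m^{k_*-1}$. ∎

### A.4 Proofs from Section 3.2

Define the drift
$$H(m)=-(1-m^2)\big[(1-\lambda)R_1'(m)+\lambda R_p'(m)\big].$$

**Lemma 7.** *Let $s>0$, let $\zeta_{ij}$ be independent $N(0,I_3)$ vectors, and let $L^\circ$ minimize $\sum_jr(m,\zeta_{ij})^2$ over $i\le p$. Then*
$$\mathbb E\sum_{j\le n}D(m,\zeta_{L^\circ j})=-(1-m^2)R_p'(m).$$
*For $p=1$ this also holds when $s=0$.*

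*Proof.* Both sides vanish if $|m|=1$. Otherwise, fix a unit vector $w$ with overlap $m$. The function $\min_i\sum_j\ell(\cdot\,;\xi_{ij})$ is Lipschitz near $w$ with an integrable constant. Ties have probability zero, so almost surely it is differentiable at $w$ with gradient $\sum_j\nabla\ell(w;\xi_{L^\circ j})$. By dominated convergence, this gradient has expectation $R_p'(m)(\theta-mw)$. Take the inner product with $-\theta$ and use (4). ∎

The same differentiation proves (1).

**Proof of Theorem 3.** Put $\beta=\epsilon/6$ and take $\gamma\le1\le K$. Then
$$\eta d\le1,\qquad\eta\le d^{-k_*/2},\qquad\eta^2dT\le2K\gamma.\tag{11}$$
The constants $c,C$ below do not depend on $\gamma$ or $K$.

Let $w_t^i$ be the workers after round $t$, and let $a_t=\langle\bar w_t,\theta\rangle$. In a given round, let $v_{ij}$ be the point at which worker $i$ evaluates its $j$-th sample, and let $\zeta_{ij}$ be the coordinates of that sample at $v_{ij}$. The $\zeta_{ij}$ are independent standard normal vectors, independent of earlier rounds.

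Call a round *good* if all its samples satisfy $\|\zeta\|\le\Lambda$ and $\|x\|\le2\sqrt d$. This is overwhelmingly likely. Let $S$ be the first $t$ such that round $t$ is not good or some $\|w_t^i\|$ lies outside $[1-\beta,1+\beta]$. Gradient steps do not decrease norms, so $\|v_{ij}\|\ge1/2$ in every round up to and including $S$.

*Step 1: norms.* Let $Q_t=\eta^2\sum\|\nabla\ell\|^2$, summed over all samples in the first $t$ rounds. By (3), $\mathbb EQ_{T\wedge S}\le C\eta^2dT$.

Let $\Delta_t$ be the diameter of the set of workers just before the pull in round $t$, with $\Delta_0=0$. The pull multiplies all pairwise differences by $1-\lambda$, so
$$\Delta_t\le(1-\lambda)\Delta_{t-1}+\eta\sum_{\text{round }t}\|\nabla\ell\|.\tag{12}$$
Young's convolution inequality gives $\sum_{t'\le t}\Delta_{t'}^2\le CQ_t$.

A step with batch gradient $g$ adds $\eta^2\|g\|^2$ to the squared norm of a worker. For the pull,
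$$\|(1-\lambda)w^i+\lambda w^L\|^2=(1-\lambda)\|w^i\|^2+\lambda\|w^L\|^2-\lambda(1-\lambda)\|w^i-w^L\|^2.\tag{13}$$
So the pull does not increase the largest squared norm, and it decreases the smallest by at most $\Delta_t^2/4$. Therefore $\big|\|w_t^i\|^2-1\big|\le CQ_t$. Markov's inequality and (11) yield
$$\Pr(S\le T)\le CK\gamma+o(1).\tag{14}$$

*Step 2: the workers have nearly equal overlaps.* Let $t<S$ and suppose that round $t+1$ is good. In all rounds so far, $\|\nabla\ell\|\le\iota\sqrt d$ and $|\langle\nabla\ell,\theta\rangle|\le\iota$. By (12), the diameters are at most $\eta\iota\sqrt d$.

The same recursion, projected on $\theta$, bounds the spread of the numbers $\langle w^i,\theta\rangle$ by $\eta\iota$. By (13), the spread of the squared norms contracts by $1-\lambda$ in each round, up to an additive $\eta^2d\iota\le\eta\iota$. It is therefore also at most $\eta\iota$.

Write $m_t=m(w_t^1)$ and $\rho_t=\|w_t^1\|$. We conclude that, throughout round $t+1$,
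$$|m(v_{ij})-m_t|+\big|\|v_{ij}\|-\rho_t\big|\le\eta\iota,\qquad|\rho_tm_t-a_t|\le\eta\iota.\tag{15}$$

*Step 3: drift.* For round $t+1$, let $Y_i=\sum_jD(m(v_{ij}),\zeta_{ij})/\|v_{ij}\|$. The update gives exactly
$$a_{t+1}-a_t=\lambda\big(\langle w_t^L,\theta\rangle-a_t\big)+\eta\Big(\frac{1-\lambda}p\sum_iY_i+\lambda Y_L\Big).\tag{16}$$

Put $\kappa_t=\eta$ if $|m_t|\le1/2$, and $\kappa_t=\sqrt\eta$ otherwise. The function $\sqrt{1-m^2}$ is Lipschitz on $[-3/4,3/4]$ and $\frac12$-Hölder on $[-1,1]$. By (15), in a good round, replacing $(m(v_{ij}),\|v_{ij}\|)$ with $(m_t,\rho_t)$ changes each residual and each $Y_i$ by at most $\kappa_t\iota$.

Let $L^\circ$ be the leader after this replacement. If the round is good and $L\ne L^\circ$, then two of the norms $\|(r(m_t,\zeta_{ij}))_{j\le n}\|$ differ by at most $\kappa_t\iota$. Conditioning on the $U_{ij},V_{ij}$ and applying Lemma 6 bounds the probability of this by $\kappa_t\iota$.

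In a good round, every term of (16) is at most $\eta\iota$, before and after the replacement. By Cauchy–Schwarz, the event that the round is not good contributes $d^{-\omega(1)}$ to the expectations. So the replacement changes the conditional mean of (16) by at most $\eta\kappa_t\iota$.

The index $L^\circ$ is uniform given the past, so after the replacement the first term of (16) has mean zero. Lemma 7, applied with $1$ and with $p$ workers, evaluates the rest. For $t<S$ we obtain
$$\mathbb E[a_{t+1}-a_t\mid\text{past}]=\eta\Big(\frac{H(m_t)}{\rho_t}+O(\kappa_t\iota)\Big).\tag{17}$$

*Step 4: noise.* Let $M_t$ be the martingale part of $a_{t\wedge S}$, with $M_0=0$. We have $\mathbb E[Y_i^2\mid\text{past}]\le C$ before time $S$. By the projected form of (12) and Young's inequality, the sum over rounds of the squared first terms in (16) is at most $C\eta^2$ times the sum of all the $Y_i^2$. Hence
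$$\mathbb EM_T^2\le C\eta^2T\le CK\gamma/d.$$
For any fixed $\alpha>0$, Doob's inequality gives
$$\Pr\Big(\max_{t\le T}|M_t|>\frac\alpha{2\sqrt d}\Big)\le\frac{CK\gamma}{\alpha^2}.\tag{18}$$

*Step 5: escape and convergence.* With probability $1-o(1)$ we have $|a_0|\le d^{-1/4}$. Since $\sqrt d\,a_0$ converges to a standard normal variable, we can fix $\alpha$ with $\Pr(|a_0|<\alpha/\sqrt d)\le\delta/4$.

If $k_*\ge2$, we also require $a_0\ge\alpha/\sqrt d$, which has probability at least $1/2-\delta/4$. If $\sigma$ is even, then $\theta$ and $-\theta$ generate the same data. We may then choose the sign of $\theta$ to make $a_0\ge0$, and the requirement has probability at least $1-\delta/4$.

Assume these initial conditions, and assume that the events in (14) and (18) do not occur. Put $h_t=a_t-M_t$. Its increments are given by (17), and in particular have magnitude at most $C\eta$. We claim that, for large $d$,
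$$a_0\le h_t\le1-4\beta\quad\Longrightarrow\quad h_{t+1}\ge h_t+c\,\eta\,h_t^{k_*-1}.\tag{19}$$
In this range, (15) gives $m_t\le1-\beta$. By Theorem 1 and (6), $H(m)\ge cm^{k_*-1}$ on $[0,1-\beta]$.

- If $k_*=1$, continuity extends the bound $H\ge c$ to a neighborhood of $0$. Since $m_t\ge-o(1)$ and $\kappa_t\iota=o(1)$, the claim follows.
- If $k_*\ge2$, then $a_t\ge h_t/2$, and (15) gives $m_t\ge h_t/4\ge\alpha/(4\sqrt d)$. When $m_t\le1/2$, the error in (17) is at most $d^{-k_*/2}\iota=o(m_t^{k_*-1})$. When $m_t>1/2$, it is $o(1)$. The claim follows again.

If $k_*=1$, then $h_t$ exceeds $1-4\beta$ within $C/\eta$ rounds. If $k_*\ge2$, doubling from a value $h$ takes at most $1+Ch^{2-k_*}/\eta$ rounds. Summing over dyadic values starting from $\alpha/\sqrt d$ gives at most $KN_d/\eta$ rounds, for a constant $K$ that depends on $\alpha$ but not on $\gamma$.

Afterwards, (19) and the bound on the increments keep $h_t\ge1-4\beta-C\eta$. Thus $a_T\ge1-5\beta$ and $\|\bar w_T\|\le1+\beta$, so $m(\bar w_T)\ge1-6\beta=1-\epsilon$. Finally, choose $\gamma$ so small that (14) and (18) are each at most $\delta/4$ for large $d$. ∎

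### A.5 Proofs from Section 3.3

**Proof of Theorem 4.** Condition on the vectors $z_t$ and the weights $a_{tj}$. It is overwhelmingly likely that $|\langle z_t,\theta\rangle|\le\Lambda\|z_t\|/\sqrt d$ for all $t$. Fix such a $\theta$.

Let $\mu=\Lambda^{C_1}/\sqrt d$, with $C_1$ chosen below, and assume $N\le\mu^{-2(k-1)}$. In particular $N\le d^{k-1}$. Modify the method by setting $g_j=0$ whenever $|m(v_j)|>\mu$. It suffices to show that the modified method never exceeds overlap $\mu$, since the two methods then coincide.

*Step 1: decomposition.* Fix $t$ and write $z=z_t$. By (2) and (3),
$$v_t=z+\sum_{j<t}\beta_jX_j,\qquad\beta_j=b_jc_j,\qquad c_j=r_j\sigma'(U_j),\qquad X_j=x_j-U_ju_j.$$
Here $b_j$ is determined before sample $j$, and $b_j\ne0$ implies $|m(v_j)|\le\mu$. We ignore indices with $b_j=0$.

Introduce independent standard normal variables $U_j',V_j'$ and write
$$X_j=G_j+F_j,\qquad F_j=(V_j-V_j')e_j-U_j'u_j.$$
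Then $G_j\sim N(0,I_d)$ is independent of the past and of $\zeta_j$. We use three further facts.

1. $\|\mathbb E[c_jF_j\mid\text{past}]\|\le C\mu^{k-1}$. This follows from (4), (6) and Lemma 7 with $p=n=1$.
2. $\Pr(|c_j|\ge c_0\mid\text{past})\ge c_0$ for a constant $c_0>0$. At $m=0$, the variable $(\sigma(V)-\sigma(U)+s\varepsilon)\sigma'(U)$ is not almost surely zero, and the bound extends to small $m$ by continuity.
3. It is overwhelmingly likely that $|c_j|\le\iota$, $\|F_j\|\le3\Lambda$ and $\|X_j\|\le2\sqrt d$ for all $j$.

None of these constants, including the exponent in $\iota$, depends on $C_1$.

*Step 2: fixing the scale.* Let $\beta_*=\max_j|\beta_j|$. If $\beta_*=0$, then $v_t=z$ and we are done. Otherwise let $j_0$ be the first index with $|\beta_{j_0}|\ge d^{-k}\beta_*$, and put
$$h=|\beta_{j_0}|,\qquad W=\sum_{j\ge j_0}\beta_j^2.$$
Then $\beta_*\le d^kh$, $\beta_*\le\sqrt W$ and $h^2\le W\le d^{3k}h^2$. The terms before $j_0$ have total norm at most $2N\sqrt d\,d^{-k}\beta_*\le\sqrt W$.

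The index $j_0$ is not a stopping time. We therefore define the events of Steps 3 and 4 for every fixed starting index $i$ with $\beta_i\neq0$, using $h=|\beta_i|$, and take a union bound over $i$. For fixed $i$, the number $h$ is known before $G_i$ and before all later samples. We then apply these events with $i=j_0$.

*Step 3: the isotropic part.* Each $\beta_j$ is determined before $G_j$ is revealed. By inserting Brownian bridges, we can realize the partial sums of $\sum_{j\ge i}\beta_jG_j$ as a standard Brownian motion $\mathcal B$ in $\mathbb R^d$, observed at the partial sums of $\sum_{j\ge i}\beta_j^2$.

Apply Gaussian tail bounds on a geometric grid of times, and Lévy's maximal inequality between grid points. It is overwhelmingly likely that, for all $w\in[h^2,d^{3k}h^2]$,
$$|\langle\mathcal B(w),\theta\rangle|\le\Lambda\sqrt w,\qquad|\langle\mathcal B(w),z\rangle|\le\Lambda\sqrt w\,\|z\|,\qquad\|\mathcal B(w)\|^2\ge dw/2.$$
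Taking $w=W$, the vector $\Gamma=\sum_{j\ge j_0}\beta_jG_j$ satisfies
$$|\langle\Gamma,\theta\rangle|\le\Lambda\sqrt W,\qquad\|z+\Gamma\|^2\ge\tfrac14\big(\|z\|^2+dW\big).\tag{20}$$

*Step 4: the informative part.* We bound $E=\sum_{j\ge j_0}\beta_jF_j$. Each single term, including the first, has norm at most $3\Lambda\sqrt W$. Divide the later indices into classes according to $|b_j|$. Membership in a class is known before sample $j$.

- *Indices with $|b_j|\le d^{-k}h$.* Their total contribution is at most $Nd^{-k}h\iota\le\sqrt W$.

- *Indices with $|b_j|>d^kh/c_0$.* If there are at least $\lceil\Lambda^2\rceil$ of them, then by fact 2 one of the first $\lceil\Lambda^2\rceil$ has $|c_j|\ge c_0$, except on an event of probability $d^{-\omega(1)}$. That would give $|\beta_j|>d^kh\ge\beta_*$, which is impossible. So these indices contribute at most $3\Lambda^3\sqrt W$.

- *The remaining indices.* They form $O(\Lambda)$ classes of the form $B<|b_j|\le2B$, where $B$ is $d^{-k}h$ times a power of two. A class with at most $\Lambda^2$ members contributes at most $3\Lambda^3\sqrt W$. For larger classes, apply Azuma's inequality to the first $l$ members, and take a union bound over $l>\Lambda^2$. By fact 2, and by facts 1 and 3, it is overwhelmingly likely that
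$$\sum\beta_j^2\ge cB^2l,\qquad\Big\|\sum\beta_jF_j\Big\|\le B\big(\iota\sqrt l+Cl\mu^{k-1}\big).$$
For the second bound we truncate $c_jF_j$ as in fact 3, which changes its conditional mean by $d^{-\omega(1)}$. Since $\sqrt l\,\mu^{k-1}\le\sqrt N\mu^{k-1}\le1$, the class contributes at most $\iota\sqrt W$.

Altogether $\|E\|\le\Lambda^{C_2}\sqrt W$, where $C_2\ge1$ does not depend on $C_1$.

*Step 5: conclusion.* Combining Steps 2–4, for large $d$,
$$|\langle v_t,\theta\rangle|\le\frac{\Lambda\|z\|}{\sqrt d}+3\Lambda^{C_2}\sqrt W,\qquad\|v_t\|\ge\frac13\sqrt{\|z\|^2+dW}.$$
Hence $|m(v_t)|\le12\Lambda^{C_2}/\sqrt d$, which is less than $\mu$ for $C_1=C_2+1$. A union bound over $t\le N+1$ proves the theorem with $C=2C_1(k-1)$. ∎
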